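# Tracking Self-Join Sizes Without Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Alon, Gibbons, Matias and Szegedy give two algorithms for tracking the self-join size of a relation. For fixed accuracy, *tug-of-war* hashes the attribute values and uses O(1) words. *Sample-count* needs only to store values and compare them, but it stores Θ(√t) of them on a domain of size t. We determine how much of this gap is inherent, by counting the values that a comparison-based algorithm must store when all its other memory is free.

For n insertions and relative error n^{−1/3} ≤ ε ≤ 1/5, we show that an algorithm based on equality tests needs Θ(ε⁻²(log n + log²(1/ε))) stored values. The first term is necessary even with order comparisons. A simple variant of sample-count comes within a factor O(log(1/ε)) of this bound using O(1) words per stored value. For fixed ε, sample-count can therefore be improved to O(log n) stored values, and no further.

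With deletions, the upper bound and the first term of the lower bound scale with the factor by which the deletions shrink the self-join size, over a polynomial range of that factor. If one fifth of the operations may be deletions, as in the original analysis, the answer is Θ(√t/ε) for t ≥ 2/ε². In that setting the √t of sample-count is optimal among comparison-based algorithms.

## 1 Introduction

The self-join size of a relation R is SJ(R) = Σ_v f_v², where f_v is the frequency of the value v in the joining attribute. It measures skew, and it controls the error of join size estimates. Alon, Gibbons, Matias and Szegedy [AGMS02], building on [AMS99], showed how to track it under insertions and deletions.

One of their algorithms rests on the following identity. Number the insertions 1, 2, …, and call these numbers *positions*. As in [AGMS02], let each deletion cancel the latest uncancelled insertion of its value. An uncancelled position i is *live*. Its *rank* r_i is the number of live positions j ≥ i with the same value.

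**Fact 1.1** *SJ(R) is the sum of 2r_i − 1 over the live positions.*

*Proof.* The live positions of v have ranks 1, …, f_v, and the first f_v odd numbers add up to f_v². ∎

Sample-count estimates this sum from uniformly sampled positions. On the domain {1, …, t} it achieves relative error ε with O(√t/ε²) samples. Tug-of-war needs only O(1/ε²) words, but it applies random hash functions to the values.

The gap shows up on the "path" data set of [AGMS02], where one frequent value hides among many singletons. That example defeats uniform sampling. It does not tell us whether a better rule for keeping and discarding samples could compete with hashing. Such a rule would be useful: it would need nothing from the data but an equality test, and its synopsis would consist of actual values.

**The model.** A *tracker* has s *registers*, each able to hold one value. At each operation it learns whether the operation is an insertion or a deletion, and how the operation's value compares with each register. It may then copy that value into registers, overwriting their contents.

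An *equality tracker* sees the outcomes = and ≠. An *order tracker* sees <, = and >. A tracker has no other access to values, but its work memory, time and random bits are unlimited. Sample-count is an equality tracker, since its look-up tables serve only to speed up equality tests. Input sequences are fixed before the coins are tossed, and they delete only values that are present.

Let I be the multiset of all inserted values and R the final multiset. Define s_=(n, ε, ρ) as the least number of registers with which an equality tracker estimates SJ(R) within relative error ε, with probability at least 2/3, on every sequence that has at most n insertions and satisfies

SJ(I) ≤ ρ · SJ(R).

Here the domain has at least n values. Define s_<(n, ε, ρ) in the same way for order trackers, so that s_< ≤ s_=. The case ρ = 1 is that of insertions only. Throughout, 0 < ε ≤ 1/5, log is to base 2, and all hidden constants are absolute.

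**Tracking under insertions.** Our main result settles the case without deletions.

**Theorem 1.2** *For n^{−1/3} ≤ ε ≤ 1/5,*

$$s_=(n,\varepsilon,1)=\Theta\!\left(\frac{\log n+\log^2(1/\varepsilon)}{\varepsilon^2}\right).$$

The tracker attaining this bound uses a polynomial amount of work memory. We also give a short algorithm, *prune-count*, whose entire memory is O(ε⁻² log(1/ε) log n) words. For fixed ε, giving up hashing thus costs a factor of exactly Θ(log n).

**Tracking under deletions.** The cost of deletions is governed by ρ.

**Theorem 1.3** *For ρ ≥ 1 and n ≥ ρ/ε²,*

$$\Omega\!\left(\frac{\rho}{\varepsilon^2}\log\frac{2\varepsilon^2n}{\rho}\right)\le s_<(n,\varepsilon,\rho)\le s_=(n,\varepsilon,\rho)\le O\!\left(\frac{\rho}{\varepsilon^2}\Big(\log n+\log^2\frac1\varepsilon\Big)\right).$$

The two sides agree, for example, when ρ/ε² ≤ n^{0.9} and ε ≥ 2^{−√(log n)}.

The analysis in [AGMS02] assumes instead that deletions make up at most one fifth of each prefix of the sequence. Under that assumption, and for t ≥ 2/ε², we show that Θ(√t/ε) registers are necessary and sufficient (Theorem 4.1).

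**Related work.** Keeping counts for sampled values is the basis of counting samples [GM98] and of sample-and-hold [EV02]. Unbiased estimators under signed updates appear in [CCD12]. Samples that are dropped when their counts grow too slowly were used for higher frequency moments in [BO13, BKSV14].

The closest algorithm to ours is that of Jayaram, Woodruff and Zhou [JWZ24]. They find ℓ₂ heavy hitters in polylogarithmic space by letting samples of similar age compete. To estimate moments, however, they subsample the value domain, which a tracker cannot do. We know of no earlier polylogarithmic bound for the self-join size in our model.

Braverman and Zamir [BZ25] proved that unrestricted algorithms need Ω(ε⁻² log(ε²n)) *bits*; see [SWZ26] for small failure probabilities. Their bound amounts to about ε⁻² words. It says nothing about registers, because our work memory is free. We borrow their idea of planting repetitions at logarithmically many time scales. The device of magnifying a small frequency by appending many copies of the same value is also known; see, e.g., [FSW25].

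Stored items have been counted in a comparison model for quantiles [CV20]. Up to a constant, ρ is the square of the L₂ bounded-deletion parameter of [JW18]. Counter algorithms with ℓ₁ guarantees under bounded deletions are given in [ZAAM21].

**Outline.** Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 treats the deletion model of [AGMS02], and Section 5 concludes.

## 2 Tracking with Few Stored Values

In this section, N ≤ n is the number of insertions, v_i is the value at position i, and F = SJ(R) > 0. We may assume that n exceeds any fixed constant, since otherwise all values can be stored.

### 2.1 Algorithm prune-count

Every insertion enters the sample with weight 1. Its record keeps the number c_i of insertions of its value seen since then. It also keeps an estimate T_i of the number of equal pairs among all later insertions. When T_i becomes large relative to c_i, a coin toss either discards the record or doubles its weight.

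The toss is the familiar "Russian roulette" of Monte Carlo methods. As in sampling from sliding windows [BDM02], a record is never affected by earlier records. This property is what makes the analysis possible.

```
Algorithm prune-count
parameter: an integer k ≥ 1
state: a list of records (val_i, c_i, r_i, w_i, T_i), ordered by i

insert(v), at position τ:
   append record τ with val = v, c = r = T = 0, w = 1
   H := the set of records i with val_i = v
   for i in H:
      c_i := c_i + 1
      if r_i > 0 or i = τ then r_i := r_i + 1
   for every record i:
      T_i := T_i + (sum of w_h over h in H with h > i)
   for every record i:
      while record i exists and T_i > k·c_i·w_i:
         toss a fair coin: on heads double w_i, on tails discard i

delete(v):
   for every record i with val_i = v and r_i > 0: r_i := r_i − 1

query:
   return Y := sum of w_i·(2r_i − 1) over the records with r_i > 0
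```
*Figure 1: The prune-count algorithm*

The field r_i equals the rank of i while i is live, and is 0 afterwards. Deletions change no other field. Each operation takes expected time linear in the number of records.

**Theorem 2.1** *On any sequence with at most n insertions, Algorithm prune-count satisfies E(Y) = SJ(R). With probability at least 1 − 2/n², it never holds more than O(k log n) records, each consisting of a value and O(log n) bits. If SJ(I) ≤ ρ·SJ(R) and k ≥ Cρε⁻² log(1/ε) for a suitable constant C, then*

$$\mathrm{Prob}\big(|Y-\mathrm{SJ}(R)|\le\varepsilon\,\mathrm{SJ}(R)\big)\ge 0.85 .$$

For the proof, we extend the fields to positions that have been discarded. Give each position i its own sequence of coins, and let U_i = 2^g, where g is the number of heads before the first tail. Then Prob(U_i ≥ w) = 1/w for w = 1, 2, 4, ….

Let c_i(τ) be the number of positions in [i, τ] with value v_i. Put w_i(i−1) = 1, and define

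$$x_{ij}=\mathbf 1[v_i=v_j]\;w_i(j-1)\,\mathbf 1[U_i\ge w_i(j-1)]\qquad(i\le j),$$

$$T_i(\tau)=\sum_{i<h\le j\le\tau}x_{hj},\qquad W_i(\tau)=\max_{i\le\sigma\le\tau}\frac{T_i(\sigma)}{k\,c_i(\sigma)}.$$

Let w_i(τ) be the least power of two that is at least max(1, W_i(τ)). Note that w_i − 1 ≤ 2W_i. By induction on τ, record i is present after insertion τ exactly when U_i ≥ w_i(τ), and its fields then have the values just defined.

By downward induction on i, the functions T_i, W_i and w_i depend only on U_{>i} = (U_{i+1}, …, U_N). Consequently

$$\mathrm E(x_{ij}\mid U_{>i})=\mathbf 1[v_i=v_j].\tag{1}$$

Write A(τ) = T_0(τ), A = A(N) and Λ = A/k. By (1), E(A) ≤ SJ(I). Since the x_{hj} are nonnegative, every family of disjoint intervals [i, σ] satisfies

$$\sum T_i(\sigma)\le A.\tag{2}$$

An omitted time argument means N, unless another time has been fixed.

The first lemma shows that few positions of any one value have large weight. Its proof is the covering argument behind the Hardy–Littlewood maximal inequality.

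**Lemma 2.2** *Let X be a set of positions with a common value, and let y > 0. Suppose that each i ∈ X has a time σ_i ≥ i with T_i(σ_i) ≥ y k c_i(σ_i). Then some subfamily of the intervals [i, σ_i] is disjoint and has ΣT_i(σ_i) ≥ yk|X|. In particular, the j-th largest W_i among the positions of one value is at most Λ/j.*

*Proof.* Repeatedly take the interval of the first position of X that is not yet covered. The chosen intervals are disjoint and cover X. Each contains at most c_i(σ_i) members of X, which gives the first claim. For the second, let X consist of the j positions with the largest W_i, and use (2). ∎

The second lemma bounds the space.

**Lemma 2.3** *Let e_i(τ) = 1[U_i ≥ w_i(τ)] and q_i(τ) = 1/w_i(τ). With probability at least 1 − 2/n², we have A ≤ n⁴ and, for all 1 ≤ b < τ ≤ N,*

$$\max\Big(\sum_{i\le b}e_i(\tau),\ \sum_{i\le b}q_i(\tau)\Big)\le 2k\log\frac{A(\tau)}{T_b(\tau)}+8\log n .$$

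*Proof.* Fix b and τ, and evaluate everything at time τ. Let

$$y_i=\frac{T_{i-1}-T_i}{c_iw_i}=\frac{1}{c_iw_i}\sum_{j=i}^{\tau}x_{ij}.$$

Then 0 ≤ y_i ≤ 1. Given U_{>i}, both y_i and e_i have mean q_i.

Since T_i ≤ k c_i w_i, we have T_{i−1} ≥ (1 + y_i/k)T_i ≥ 2^{y_i/k} T_i. Also T_b ≥ x_{ττ} = 1. Hence

$$\sum_{i\le b}y_i\le k\log(T_0/T_b).\tag{3}$$

For ξ, y ∈ [0, 1], convexity gives (3/2)^ξ 2^{−y} ≤ (1 + ξ/2)(1 − y/2) ≤ 1 + (ξ − y)/2. Take either ξ_i = e_i for all i, or ξ_i = q_i for all i. Revealing the U_i in decreasing order of i shows that

$$\mathrm E\prod_{i\le b}(3/2)^{\xi_i}2^{-y_i}\le1 .$$

So, except with probability n⁻⁴, we have Σξ_i ≤ 2Σy_i + 8 log n. Combine this with (3), and take a union bound over the at most n² choices of b, τ and ξ. Finally, E(A) ≤ n² gives Prob(A > n⁴) ≤ n⁻². ∎

*Proof of Theorem 2.1.* Lemma 2.3 with b = τ − 1 bounds the number of records by O(k log n). On the same event, all numerical fields are at most 2n⁴.

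Now Y is the sum of (2r_i − 1)w_i e_i over the live positions. Given U_{>i}, the term of a position with value v has mean 2r_i − 1 and variance at most 8f_v²W_i. Fact 1.1 gives E(Y) = F.

Put λ = 20ρF/k and γ = ε/80. By Markov's inequality, Λ ≤ λ with probability at least 0.95. Call a live position of v *heavy* if W_i > λ/(γf_v), and *light* otherwise. This is determined by U_{>i}.

Suppose that Λ ≤ λ. By Lemma 2.2, v has at most γf_v heavy positions. The sum of W_i over its light positions is at most

$$\sum_{j=1}^{f_v}\min\Big(\frac{\lambda}{\gamma f_v},\frac\lambda j\Big)\le\lambda\big(1+\ln(1/\gamma)\big).$$

So the conditional means of the heavy terms total at most 2γF. The conditional variances of the light terms total at most V = 8λF(1 + ln(1/γ)).

Reveal the terms in decreasing order of i, and stop just before either of these running totals would exceed its bound. The decision at i depends only on U_{>i}, and no term is lost when Λ ≤ λ.

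The centered light terms of the stopped sum form a martingale with variance at most V. Their sum exceeds εF/2 in absolute value with probability at most 4V/(εF)², which is at most 0.05 for large C.

The heavy terms of the stopped sum are nonnegative, and they total more than εF/2 with probability at most 4γ/ε = 0.05. Otherwise their total and the total of their means both lie in [0, εF/2]. Adding the three failure probabilities completes the proof. ∎

### 2.2 Reducing the dependence on ε

The factor log(1/ε) above comes from the harmonic sum ΣΛ/j. We reduce its cost in two ways. We sample more generously at the O(log(1/ε)) longest time scales. We also let a position that is unlikely to be sampled pass its share of the estimate to earlier positions of the same value.

**Theorem 2.4** *s_=(n, ε, ρ) = O(ρε⁻²(log n + log²(1/ε))).*

**The second sample.** Set γ = ε/600, L = ⌈log(1/γ)⌉ and k = ⌈Cρ/ε²⌉, with C a large constant. Run prune-count and record every nonzero x_{ij} in work memory. Then all the T_i(σ) are known. Define

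$$a_i(\tau)=\max\Big\{\frac{T_i(\sigma)}{k\,c_i(\sigma)}:\ i\le\sigma\le\tau,\ \ T_i(\sigma)\le\gamma^2A(\tau)\Big\},\qquad \omega_i(\tau)=\max\Big(a_i(\tau),\frac{W_i(\tau)}L\Big).$$

The first maximum includes the term 0, at σ = i. The quantity ω_i is nondecreasing in time and is at most W_i.

Draw independent uniform numbers u_i ∈ (0, 1]. Keep v_i in a separate register for as long as u_i ω_i(τ) ≤ 1. While it does so, the tracker recognizes every operation on v_i, so it can evaluate this rule. Given the coins of prune-count, positions belong to this second sample independently, with probabilities π_i = 1/max(1, ω_i).

**The estimate.** Fix a value with f live positions, and index these positions by their ranks r = 1, …, f. Divide the ranks into *ranges* [P, 2P) ∩ [1, f], for P = 1, 2, 4, ….

In a range with P ≤ γ⁻², put p_r = 1. In any other range, put B = γP, μ = Λ/B² and Q_P = 1, and define

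$$\theta_r=\frac{\mu}{\max(\mu,\omega_r)},\qquad p_r=\theta_rQ_r,\qquad Q_{r+1}=Q_r-p_r+1 .$$

Thus each rank adds one unit to a backlog and then takes over a fraction θ_r of it.

Given the recorded x_{ij}, the number p_r depends only on operations on this value from the position of rank r onwards. It is therefore known whenever that position is in the second sample. The estimate Y′ is the sum of (2r − 1)p_r/π_r over all live positions in the second sample.

**Lemma 2.5** *In every range, each partial sum Σ_{r=P}^{r′}(1 − p_r) lies in [0, 50γP], and Σ_r p_r² ω_r ≤ 920Λ.*

*Proof.* Suppose first that P ≤ γ⁻². The partial sums vanish. Each a_r is at most γ²Λ, and ΣW_r ≤ Λ(1 + ln P) by Lemma 2.2. Hence Σω_r ≤ 4Λ.

Now let P > γ⁻². Split the range into consecutive *groups*, closing a group as soon as its θ_r add up to at least 1. Every group has θ-sum at most 2. Let n_1, n_2, … be the sizes of the groups. We claim that

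$$\sum_h n_h^2\le 92B^2.\tag{4}$$

The groups with n_h ≤ 16γB contribute at most 16γB·P = 16B².

In any other group, n_h > 16. At least half of its ranks have θ_r ≤ 4/n_h < 1, and hence ω_r ≥ y_h, where y_h = μn_h/4. Lemma 2.2 gives y_h n_h/2 ≤ Λ, so n_h ≤ 3B. Moreover, the group is of at least one of the following two kinds.

*(i) At least n_h/4 of its ranks have W_r ≥ Ly_h.* Each such rank satisfies n_h ≤ min(3B, 4W_r/(Lμ)). By Lemma 2.2, the groups of this kind contribute at most

$$4\sum_{j=1}^{P}\min\Big(3B,\frac{4B^2}{Lj}\Big)\le4\Big(3B^2+\frac{4B^2}{L}\big(1+\ln\tfrac1\gamma\big)\Big)\le44B^2 .$$

*(ii) At least n_h/4 of its ranks have a_r ≥ y_h.* Apply Lemma 2.2 to these positions, using the times that attain a_r. We obtain disjoint intervals whose T-values total at least k y_h n_h/4 = An_h²/(16B²). This quantity exceeds 16γ²A, while the last interval has T-value at most γ²A. The other intervals therefore total at least An_h²/(32B²). They lie between the earliest and latest positions of the group, so intervals from different groups are disjoint. By (2), the groups of this kind contribute at most 32B².

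This proves (4). For a rank r in group h,

$$Q_r=\sum_{r'=P}^{r}\ \prod_{x=r'}^{r-1}(1-\theta_x)\le\sum_{h'\le h}n_{h'}\,e^{1-(h-h')} .$$

Hence Q_r ≤ 5 max_h n_h ≤ 50B. Using n_h n_{h′} ≤ (n_h² + n_{h′}²)/2, we also get ΣQ_r ≤ 5Σn_h² ≤ 460B².

The partial sum up to r′ equals Q_{r′} − p_{r′}, which proves the first claim. For the second,

$$p_r^2\omega_r\le\mu\,p_rQ_r\le\mu\big(Q_r^2-(Q_{r+1}-1)^2\big).$$

Since Q_P = 1, summing gives at most μΣ(Q_r² − (Q_r − 1)²) ≤ 2μΣQ_r ≤ 920Λ. ∎

*Proof of Theorem 2.4.* Condition on the coins of prune-count. Assume that the conclusion of Lemma 2.3 holds and that A ≤ 20ρF. This has probability at least 0.95 − 2/n².

By Lemma 2.5 and summation by parts, each range has |Σ(2r − 1)(1 − p_r)| ≤ 200γP². Summing over ranges and values bounds the bias of Y′ by 300γF = εF/2.

Since 1/π_r − 1 ≤ ω_r, each range contributes at most 16P²·920Λ to the variance. The total variance is O(ΛF) = O(ε²F²/C). For large C, Chebyshev's inequality gives |Y′ − F| ≤ εF with probability at least 0.95.

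It remains to count registers at each time τ. If T_i(τ) ≤ γ²A(τ), then ω_i = W_i and π_i ≤ 2q_i. The other positions, if any, form a prefix 1, …, b with b < τ and A(τ)/T_b(τ) < γ⁻². They satisfy π_i ≤ 2Lq_i. By Lemma 2.3, and since L ≤ k,

$$\sum_i\pi_i\le O(k\log n)+2L(4kL+8\log n)=O\big(k(\log n+L^2)\big).$$

By a Chernoff bound and a union bound over τ, the second sample stays within a constant multiple of this bound with probability at least 1 − 1/n. The tracker gives up if either sample exceeds its budget. Its total failure probability is below 1/3. ∎

## 3 Lower Bounds on the Number of Stored Values

Both bounds in this section exploit the same constraint. To notice a repetition at distance g, a tracker must occupy a register for g steps.

### 3.1 A logarithmic lower bound for order trackers

We start from a sequence in which values that are close in order are far apart in time. We then merge neighboring values, which changes no comparison with any other value.

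**Theorem 3.1** *For ρ ≥ 1 and n ≥ ρ/ε², s_<(n, ε, ρ) = Ω(ρε⁻² log(2ε²n/ρ)).*

*Proof.* Let ℓ = ⌊1/(4ε)⌋ and K = ⌊ρ⌋ℓ². Let Q = 4^J be the largest power of 4 with 2KQ ≤ n, and let m = KQ. Then K = Ω(ρ/ε²) and J ≥ ½ log(2ε²n/ρ) > 0.

For 1 ≤ i ≤ m, let z_i be the fractional part of i√2. If q = |i − j| ≥ 1, then |z_i − z_j| = |q√2 − p| < 1 for an integer p ≥ 0. Therefore

$$|z_i-z_j|=\frac{|2q^2-p^2|}{q\sqrt2+p}>\frac1{4q}.\tag{5}$$

Define v_i = 2r if z_i is the r-th smallest of these numbers.

Fix f ∈ {2, 4, …, 2^J}. Partition the v_i into *blocks* of f values that are consecutive in sorted order. Call a block *narrow* if its z_i span an interval of length at most 2f/m. At least m/(2f) blocks are narrow. By (5), the positions in a narrow block are more than m/(8f) apart.

Choose h = Q/f² narrow blocks uniformly at random. Each narrow block is chosen with probability at most 2/(fK). For each chosen block, fix an odd number between its least and greatest values, called its *representative*. The *split* sequence has three phases.

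1. Insert v_1, …, v_m.
2. Delete m − ℓ²Q values that lie outside the chosen blocks.
3. Insert each representative ℓf times.

The *merged* sequence is the same, except that in phase 1 every value of a chosen block is replaced by its representative.

The split sequence has self-join size 2ℓ²Q. The merged sequence has self-join size

ℓ²Q − hf + h(ℓ + 1)²f² ≥ 2ℓ²Q(1 + 1/ℓ).

Both sequences have at most n insertions, use values at most n, and satisfy SJ(I) = SJ(R) + m − ℓ²Q ≤ ρ·SJ(R). Since 1 + 1/ℓ > (1 + ε)/(1 − ε), no answer is correct for both. So when a correct tracker with s registers is run on both with the same coins, the two runs differ with probability at least 1/3.

Consider phase 1 of the split run. It depends neither on f nor on the chosen blocks. Let d_i be the number of later insertions in this phase that arrive while v_i is in a register. These are the insertions i + 1, …, i + d_i, and Σd_i ≤ sm. Let N_f be the number of i with d_i ≥ m/(8f). Summing a geometric series for each i gives

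$$\sum_f\frac{m}{8f}N_f\le2\sum_id_i,\qquad\text{so}\qquad\sum_f\frac{N_f}{f}\le16s.\tag{6}$$

Look at the first comparison whose outcome differs between the two runs. In the split run it compares a stored v_i from a chosen block with another value of that block, or with its representative. In the first case d_i ≥ m/(8f). In the second case v_i was in a register at the end of phase 1.

At most N_f + s blocks contain such a v_i, and these blocks are independent of the random choice. Hence

$$\frac13\le\frac{2}{fK}\big(\mathrm E(N_f)+s\big).$$

So K/6 ≤ (E(N_f) + s)/f for each of the J values of f. Summing and using (6) gives JK/6 ≤ 17s. ∎

Theorems 2.4 and 3.1 prove Theorem 1.3.

### 3.2 A second lower bound for equality trackers

A tracker that stores a value sees that value's future but not its past. We use this to hide a small change at the beginning of each repeated value's history. The change is spread over Θ(log(1/ε)) burst lengths, and it can occur at any of Θ(log(1/ε)) time scales.

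**Theorem 3.2** *There is a constant ε₀ > 0 such that s_=(n, ε, 1) = Ω(ε⁻² log²(1/ε)) whenever n^{−1/3} ≤ ε ≤ ε₀.*

*Proof.* Asymptotic notation refers to ε → 0. Set

$$b=\lfloor1/(100\varepsilon)\rfloor,\qquad L=\lfloor(\log b)/7\rfloor,\qquad G=2^L,\qquad h=G^7\le b .$$

Let M be the largest multiple of G² with GLM ≤ hb², and put M_l = M/4^l for 1 ≤ l ≤ L. Then

$$GM\ge\frac{hb^2}{2L},\qquad M_L\ge\frac{G^4b^2}{2L}.\tag{7}$$

Consider a correct equality tracker with s registers. We may assume s ≤ b²L², since otherwise there is nothing to prove.

**The sequences.** There are 3G *epochs*. Each has L *layers*, numbered L, L − 1, …, 1 in order of time. Layer l consists of M_l *bursts* of distinct values, in uniformly random order. A burst in layer l is 2^l consecutive insertions of one value. A value that appears in a layer also appears in all later layers of that epoch.

For each *type* f ∈ {2, 4, …, G} there are h *planted* values. Each of them independently chooses an offset o uniformly from {1, …, G}. Its *pattern* has one burst in every layer of the epochs

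o, o + G/f, …, o + (f − 1)G/f.

Number these bursts x = 1, …, fL in order of time, and let l(x) be the layer of burst x. The value also chooses an independent *start* X. Only the bursts x ≥ X occur.

Each layer is filled up to M_l bursts with new *background* values, which appear in that epoch only. This is possible because M_L and the differences M_l − M_{l+1} all exceed hL, the number of planted values.

In the distribution 𝒟₀, each start is 1 with probability 1/2 and is otherwise uniform on {2, …, fL + 1}. The distribution 𝒟_f differs only for values of type f. Such a value draws X as before and then, if X ≥ 2, decreases it by one with probability 2^{−l(X−1)}.

Let S_0(x) and S_f(x) be the probabilities that burst x of a value of type f occurs under the two distributions. Then

$$S_0(x)\ge\frac12,\qquad S_f(x)-S_0(x)=\frac{2^{-l(x)}}{2fL}.\tag{8}$$

The *f-tail* inserts each value of type f another b times, in a fixed order. A sequence together with its tail has length at most 3GM + hb ≤ b³ ≤ n.

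**The tracker must distinguish 𝒟₀ from 𝒟_f.** Append the f-tail to both distributions. Let Z be the sum of the self-join sizes of the separate epochs. It is not random, and

Z ≤ 3G Σ_l M_l 4^{l+1} = 12GLM ≤ 12hb².

Before the tail, each planted value occurs at most 2G² times. Let D be the total number of occurrences of values of type f before the tail. Then

$$\mathrm{SJ}(R)=Z+hb^2+2bD+\eta,\qquad 0\le\eta\le4hLG^4=o(hb).$$

In particular SJ(R) ≤ 14hb², so a correct answer errs by at most 0.14hb.

By (8), E(D) is larger by h/2 under 𝒟_f than under 𝒟₀. The standard deviation of D is at most 2G²√h = o(h). So SJ(R) concentrates, within o(hb), at two points that are hb apart. The two distributions of the tracker's output are therefore at total variation distance at least 1/3 − o(1).

**A transcript that determines the run.** We define three notions together, in order of time.

- A value is *known* in a layer if it was picked in an earlier layer of the same epoch, or if it has been caught.
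- A burst of an unknown value becomes a *pick* if that value is in a register at the end of the layer. The pick is *held* while some register contains a copy loaded from one of the value's bursts in that epoch.
- A pick of epoch e is *tested for type f* if it is held at the end of epoch e + G/f − 1. The test reveals whether the pick is a planted value of type f. If so, it also reveals which value it is and the index x of the picked burst. The value is then *caught*, and the rest of its pattern is determined.

The *transcript* consists of the tracker's coins, the places of the known values within each layer, and the outcomes of all tests.

A planted value that is held until its next epoch is tested, and so caught, before that epoch begins. Hence a burst of an unknown value never matches a register loaded before that burst. The transcript therefore determines every comparison. This includes the comparisons in the tail: planted values occur only in the first 2G epochs, so any that is still held after epoch 3G has been caught.

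Let N_f be the number of tests for type f. A pick that is held at the ends of d epochs is tested only for types with G/f ≤ d, and these numbers G/f add up to at most 2d. The numbers d total at most 3Gs. Thus

$$\sum_f N_f/f\le6s.\tag{9}$$

**Making the planted values independent.** We may generate a layer as follows. First place the known values at random. This leaves M′ free places, where M_l ≥ M′ ≥ M_l − sL − hL ≥ M_l/2. It also determines the tracker's run on the layer, and so the at most s free places that become picks. Then assign distinct random free places to the unknown planted values that occur in the layer.

Modify this last step so that each planted value chooses its free place independently. Each test now asks the uncaught values of type f, one at a time, whether they occupy the pick and with which burst. Stop the process if two values are ever reported for the same pick.

The original and modified processes can be coupled to agree unless two planted values choose the same place. By (7), this has probability at most

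3GL·(hL)²/M_L ≤ 6L⁴/G³ = o(1).

We work with the modified process from now on. Inequality (9) still holds. By Pinsker's inequality, the relative entropy KL_f of the transcript under 𝒟₀ with respect to the transcript under 𝒟_f satisfies

$$\mathrm{KL}_f=\Omega(1)\qquad\text{for every type } f.\tag{10}$$

Each planted value now has independent private data: its offset, its start, and one uniform number per burst with which to select a free place. Each of its answers is a function of these data and the preceding transcript. So, given a partial transcript, its data have their prior distribution conditioned on its own earlier answers, with the free places and picks regarded as fixed.

**The information in one test.** Fix a partial transcript, a test for type f of a pick in layer l of epoch e, and an uncaught value of type f. For any offset and start, the prior probability that some burst of this value selects a pick is at most

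$$\beta=GL\cdot\frac{2s}{M_L}\le\frac{4L^4}{G^3}\le\frac1{LG^2}\le\Delta,\qquad\text{where }\Delta=\frac{2^{-l}}{fL}.$$

Call an index x *possible* if l(x) = l and some offset puts burst x in epoch e. There are at most f possible indices. For each of them, consider the event that burst x lies in epoch e, occurs, and selects the tested place. Its prior probability is S(x)/(GM′), where S is S_0 or S_f.

Given this event, with probability at least 1 − β no other burst of the value selects a pick. In that case all its earlier answers are negative and its present answer is x. Also, the prior probability that all its earlier answers are negative lies in [1 − β, 1]. So the conditional probability of the answer x is

$$(1\pm2\beta)\,\frac{S(x)}{GM'} .$$

By (8), these probabilities are Θ(1/(GM_l)) under both distributions, and they differ by O(Δ/(GM_l)). The negative answer has probability at least 1/2 under both, and its two probabilities differ by O(fΔ/(GM_l)).

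Relative entropy is at most the χ² divergence. Since f ≤ G, this answer contributes

$$O\Big(\frac{f\Delta^2}{GM_l}\Big)=O\Big(\frac1{fL^2GM}\Big),$$

a bound that does not depend on l. A test consists of at most h answers, so by (7) it contributes O(1/(fLb²)).

Every other step of the transcript has the same conditional distribution under 𝒟₀ and 𝒟_f. By the chain rule,

$$\mathrm{KL}_f=O\Big(\frac{\mathrm E_{\mathcal D_0}(N_f)}{fLb^2}\Big).$$

The expectation is taken under the same distribution for all L types. Summing over them, and using (9) and (10), gives L = O(s/(Lb²)). Thus s = Ω(b²L²). ∎

For ε ≥ n^{−1/3}, Theorem 3.1 gives Ω(ε⁻² log n). This also covers the second term of Theorem 1.2 when ε > ε₀. Together with Theorems 2.4 and 3.2, it proves Theorem 1.2.

## 4 A Constant Fraction of Deletions

A small fraction of deletions can remove almost all of the self-join size. Under the assumption of [AGMS02], the savings of Section 2 are then unavailable.

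**Theorem 4.1** *Let t ≥ 2/ε². Consider sequences over {1, …, t} in which deletions form at most one fifth of every prefix. To achieve relative error ε with probability 2/3, an order tracker needs Ω(√t/ε) registers, and O(√t/ε) registers suffice for an equality tracker.*

*Proof.* For the lower bound, let ℓ = ⌊1/(4ε)⌋. Let q be the largest multiple of 4 with 2ℓ²q² ≤ t, and let m = ℓ²q/4. Then q ≥ 4 and m = Ω(√t/ε). Choose j uniformly from {1, …, m}, and perform the following steps.

1. Insert 4mq distinct values greater than 2m.
2. Insert each of 2, 4, …, 2m exactly q times.
3. Delete all the insertions of step 2 except those of 2j.
4. Insert ℓq copies of either 2j − 1 or 2j.

Both sequences satisfy the assumption. Their self-join sizes are (2ℓ² + 1)q² and (2ℓ² + 2ℓ + 1)q². The ratio is at least 1 + 2/(3ℓ), which exceeds (1 + ε)/(1 − ε).

With the same coins, the two runs can differ only if 2j is in a register after step 2. This has probability at most s/m. Hence s ≥ m/3.

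The upper bound uses a standard kind of sample-and-hold estimator (compare [CCD12]), and we include it for completeness. Give each insertion a uniform label in [0, 1]. Store the ⌈120√t/ε⌉ insertions with the smallest labels, and maintain their ranks as in Figure 1.

At a query after N insertions, call an insertion *marked* if its label is at most p = min(1, 12√t/(εN)). By Markov's inequality, all marked insertions are stored with probability at least 0.9. For each value with a marked live position, let r be the largest rank of such a position. Add (r − 1)² + (2r − 1)/p to the estimate.

Consider a value of frequency f, and condition on whether its position of rank f is marked. By induction on f, its contribution has mean f² and variance

$$V_f=(1-p)\big(V_{f-1}+(2f-1)^2/p\big)\le4f^2/p^2 .$$

Different values are independent, so the total variance is at most 4·SJ(R)/p². It is zero if p = 1. Since |R| ≥ 3N/4, we have SJ(R) ≥ 9N²/(16t). By Chebyshev's inequality, the relative error exceeds ε with probability less than 0.05. ∎

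## 5 Conclusions

For fixed accuracy, the gap between sample-count and tug-of-war has two different causes. Under insertions alone, almost all of it comes from sampling uniformly. Pruning the sample leaves only a factor Θ(log n), which no comparison-based algorithm can remove. When a fifth of the operations may be deletions, the whole factor √t is inherent to comparison-based algorithms.

Two questions remain open. The log²(1/ε) term is proved necessary only for equality trackers, and without the factor ρ; we do not know whether order comparisons can avoid it. We also do not know whether the bound of Theorem 2.4 can be attained with O(1) words of work memory per register.

## References

[AGMS02] N. Alon, P. B. Gibbons, Y. Matias, and M. Szegedy. Tracking join and self-join sizes in limited storage. *J. Computer and System Sciences*, 64(3):719–747, 2002.

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Computer and System Sciences*, 58:137–147, 1999.

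[BDM02] B. Babcock, M. Datar, and R. Motwani. Sampling from a moving window over streaming data. In *Proc. SODA*, 2002.

[BKSV14] V. Braverman, J. Katzman, C. Seidell, and G. Vorsanger. An optimal algorithm for large frequency moments using O(n^{1−2/k}) bits. In *Proc. APPROX/RANDOM*, 2014.

[BO13] V. Braverman and R. Ostrovsky. Approximating large frequency moments with pick-and-drop sampling. In *Proc. APPROX/RANDOM*, 2013.

[BZ25] M. Braverman and O. Zamir. Optimality of frequency moment estimation. In *Proc. STOC*, 2025.

[CCD12] E. Cohen, G. Cormode, and N. Duffield. Don't let the negatives bring you down: sampling from streams of signed updates. In *Proc. SIGMETRICS*, 2012.

[CV20] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *Proc. PODS*, 2020.

[EV02] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *Proc. SIGCOMM*, 2002.

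[FSW25] S. Feng, W. Swartworth, and D. P. Woodruff. Tight bounds for heavy-hitters and moment estimation in the sliding window model. arXiv:2504.21175, 2025.

[GM98] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *Proc. SIGMOD*, 1998.

[JW18] R. Jayaram and D. P. Woodruff. Data streams with bounded deletions. arXiv:1803.08777, 2018.

[JWZ24] R. Jayaram, D. P. Woodruff, and S. Zhou. Streaming algorithms with few state changes. arXiv:2406.06821, 2024.

[SWZ26] W. Swartworth, D. P. Woodruff, and S. Zhou. High probability streaming lower bounds for F₂ estimation. arXiv:2609.17286, 2026.

[ZAAM21] F. Zhao, D. Agrawal, A. El Abbadi, and A. Metwally. SpaceSaving±: an optimal algorithm for frequency estimation and frequent items in the bounded deletion model. arXiv:2112.03462, 2021.
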